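# A converse to the generalized gradient formula for the optimal value of a linear program

Claude

*Autonomous unpublished manuscript*

**Abstract.** The derivative of the optimal value of a linear program with respect to the matrix is, up to sign, the outer product of a dual and a primal solution. De Wolf and Smeers (2021) showed that the Clarke generalized gradient is the convex hull of all such products. We prove a converse. A locally Lipschitz semialgebraic function, finite for all data $(A,b,c)$, has generalized gradients of this product form if and only if it is the optimal value of a convex program with constraints $Ax+s=b$, or is of one of two explicit degenerate types. No convexity is assumed. Semialgebraicity can be dropped if the generalized gradient contains only products outside a set of zero surface measure. As an application, we characterize the value of a matrix game among locally Lipschitz semialgebraic functions.

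*Keywords:* Parametric linear programming; Generalized gradient; Envelope theorem; Matrix games

## 1. Introduction

This paper deals with an inverse problem of sensitivity analysis. The derivatives of the optimal value of a linear program have a very particular form. We ask which functions have derivatives of that form.

Consider the problem

$$z(A,b,c)=\max\{c^Tx : Ax=b,\ x\ge 0\},\tag{1}$$

where $A$ is an $m\times n$ matrix, and write $u\times x$ for the matrix $ux^T$. When the primal solution $x$ and the dual solution $u$ are unique, the gradient of $z$ with respect to $(A,b,c)$ is

$$G(x,u)=(-u\times x,\ u,\ x).\tag{2}$$

The first component is the formula of Freund (1985). De Wolf and Smeers (2021) treat multiple solutions. Where $z$ is locally Lipschitz, its generalized gradient in $A$ is the convex hull of the matrices $-u\times x$, in which $u$ and $x$ range *independently* over two sets.

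These formulas contain no inequality, and they seem unrelated to convexity. The optimal value is neither convex nor concave in $A$. Moreover, (2) holds for the value at a nondegenerate stationary point of any smooth function $c^Tx+u^T(b-Ax)+k(x,u)$.

We show that the formulas nevertheless force convexity when they hold globally. Let a locally Lipschitz semialgebraic function be finite for all data, and let its generalized gradients have the product form. Then it is the optimal value of a convex program, unless $u$ or $x$ is constant. The program can be recovered from the function. The same conclusion holds for every $C^1$ function on the whole data space whose gradient has the form (2).

Section 2 discusses related work and Section 3 collects definitions and tools. Section 4 proves the direct statement for convex programs. Section 5 proves the converse and examines its assumptions on examples. Section 6 applies it to functions of the matrix alone and to matrix games. Section 7 concludes.

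## 2. Envelope formulas and their converses

Marginal values with respect to the matrix go back to Mills (1956) and Williams (1963), who expressed directional derivatives as minimax values over the optimal sets. Freund (1985) and De Wolf and Smeers (2021) obtained the formulas recalled above. More recently, Boveroux, Carvalho, Lodi and Louveaux (2026) proved that optimizing the value along a segment of matrices is NP-hard. All these papers start from a given program.

Converses are known in other settings. Sinander (2022) shows that, for a given objective function, the envelope formula is equivalent to a first-order condition. Conjugate duality (Rockafellar, 1970) recovers a program from a value function already known to be convex in $c$ and concave in $b$. In our problem no objective is given, and the convexity and concavity have to be proved.

Rank-one gradients also occur in algebraic geometry. Gelfand, Kapranov and Zelevinsky (1994, Ch. 4, Theorem 3.14) consider irreducible hypersurfaces with rank-one normals in a complex Grassmannian. They show that these consist of the subspaces meeting some projective variety non-transversally; see also Kohn (2021). This is an algebraic counterpart of the representation by stationary values mentioned above. It involves neither convexity nor nonsmooth functions.

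For $m=n=1$, formula (2) is the Hamilton–Jacobi equation $z_a+z_bz_c=0$, whose Hamiltonian is not convex. Barron, Cannarsa, Jensen and Sinestrari (1999) study the regularity of Hamilton–Jacobi solutions that are reversible in time. The characteristics of a smooth entire solution form a fibration of $\mathbb R^3$ by lines, and such fibrations are studied by Salvai (2009) and Harrison (2021). Harrison proves a monotonicity property for those that do not split into parallel planes. This is the closest precedent we know for the smooth scalar case of our theorem. We share with it the use of the fact that disjoint coplanar lines are parallel. In the nonsmooth case, however, characteristics do meet, and we work instead with level curves.

Finally, the value of a matrix game was axiomatized by Vilkas (1963), using monotonicity, deletion of dominated rows and symmetry between the players. Hart, Modica and Schmeidler (1994) derive it from axioms on preferences. The characterization in Section 6 uses the form of the generalized gradient.

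## 3. Basic definitions and properties

We write $p=(A,b,c)\in\mathbb R^d$, where $d=mn+m+n$ and $m,n\ge1$. The $j$-dimensional Hausdorff measure is denoted by $\mathcal H^j$. A function is semialgebraic if its graph is a finite union of sets defined by finitely many polynomial equations and inequalities. Standard facts of convex analysis are taken from Rockafellar (1970).

**Definition 3.1.** The generalized gradient $\partial F(p)$ of a locally Lipschitz function $F$ is the convex hull of all limits of gradients $\nabla F(p_k)$ with $p_k\to p$.

**Proposition 3.1** (Clarke, 1990, Ch. 2). *The sets $\partial F(p)$ are nonempty, convex, compact and locally bounded, and*

$$\liminf_{\tau\downarrow0}\frac{F(p+\tau h)-F(p)}{\tau}\ \ge\ \min_{\omega\in\partial F(p)}\langle\omega,h\rangle .$$

*If $T$ is affine with linear part $T_0$, then $\partial(F\circ T)(y)\subset T_0^T\partial F(Ty)$, with equality when $T$ is onto.*

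**Proposition 3.2** (Eilenberg's inequality; Federer, 1969, 2.10.25). *For a Lipschitz map $T$ between Euclidean spaces and $j\ge0$, there is a constant $C$ such that, for every set $E$,*

$$\int^*\mathcal H^1\big(E\cap T^{-1}(y)\big)\,d\mathcal H^j(y)\le C\,\mathcal H^{j+1}(E).$$

**Proposition 3.3** (Bolte, Daniilidis, Lewis and Shiota, 2007). *If $F:\mathbb R^d\to\mathbb R$ is locally Lipschitz and semialgebraic, then $\mathbb R^d$ has a finite partition into $C^1$ manifolds such that $\partial F(p)$ lies in a translate of the normal space at $p$ to the manifold containing $p$.*

**Definition 3.2.** A locally Lipschitz function $z:\mathbb R^d\to\mathbb R$ has the *product form* if for every $p$ there are sets $X(p)\subset\mathbb R^n$ and $U(p)\subset\mathbb R^m$ such that

$$\partial z(p)=\operatorname{conv}\{G(x,u): x\in X(p),\ u\in U(p)\}.\tag{3}$$

**Definition 3.3.** A function $z:\mathbb R^d\to\mathbb R$ is of type I, II, III or IV if it has the corresponding representation below for all $(A,b,c)$.

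- **I.** $z=\max\{c^Tx+\varphi(x,s):Ax+s=b\}$, where $\varphi:\mathbb R^n\times\mathbb R^m\to\mathbb R\cup\{-\infty\}$ is concave and upper semicontinuous.
- **II.** $z=\min\{c^Tx+\varphi(x,s):Ax+s=b\}$, where $\varphi:\mathbb R^n\times\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous.
- **III.** $z=u_0^Tb+\psi(c-A^Tu_0)$, for a fixed vector $u_0$ and a function $\psi$.
- **IV.** $z=c^Tx_0+\psi(b-Ax_0)$, for a fixed vector $x_0$ and a function $\psi$.

For example, problem (1) becomes of type I if its variables are bounded and the violation $s$ of its constraints is allowed at a cost proportional to $\|s\|_1$. Types III and IV are the degenerate cases in which $u$ or $x$ is constant.

Two *symmetries* preserve the form (2). Replacing $z(p)$ by $-z(-p)$ exchanges convexity with concavity, and type I with type II. Transposing $A$ and exchanging $b$ with $c$ exchanges type III with type IV.

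## 4. Generalized gradient of the optimal value function

The converse will be proved under the following hypothesis.

- **(H)** There is a set $N\subset\mathbb R^d$ with $\mathcal H^{d-1}(N)=0$ such that, for $p\notin N$, every element of $\partial z(p)$ is of the form $G(x,u)$.

We first check that the four types satisfy both (H) and (3). Formula (3) is the analogue for convex programs of the theorem of De Wolf and Smeers. Inequality (4) below is the usual saddle point estimate behind the formulas of Mills and Williams.

**Proposition 4.1.** *A locally Lipschitz function of one of the four types has the product form and satisfies (H). For type I, one can take for $X(p)$ the set of optimal solutions and for $U(p)$ the superdifferential of $z$ in $b$. These sets are convex, and*

$$\langle G(x,u'),p'-p\rangle\ \le\ z(p')-z(p)\ \le\ \langle G(x',u),p'-p\rangle\tag{4}$$

*whenever $(x,u)\in X(p)\times U(p)$ and $(x',u')\in X(p')\times U(p')$.*

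**Proof.** For type III, Proposition 3.1 gives $\partial z(p)=\{G(x,u_0):x\in\partial\psi(c-A^Tu_0)\}$. By the symmetries, only type I remains.

1. The function $z$ is concave in $b$. As a function of $c$, it is the conjugate of the closed proper convex function $-\varphi(x,b-Ax)$, so $X(p)$ is its subdifferential in $c$. Hence $X(p)$ and $U(p)$ are nonempty, convex, compact and locally bounded.

   Put $s=b-Ax$. The pair $(x,u)$ belongs to $X(p)\times U(p)$ if and only if
   $$c^Tx'+\varphi(x',s')\le c^Tx+\varphi(x,s)+u^T(Ax'+s'-b)\quad\text{for all }(x',s').\tag{5}$$
   This says that $(A^Tu-c,u)$ is a supergradient of $\varphi$ at $(x,s)$. The set $\Gamma$ of such triples $(p,x,u)$ is therefore closed. Taking $x'\in X(p')$ and $s'=b'-A'x'$ in (5) gives the right half of (4). Exchanging $p$ and $p'$ gives the left half.

2. Where $z$ is differentiable, $X(p)$ and $U(p)$ are singletons. There, (4) and the closedness of $\Gamma$ give $\nabla z(p)=G(x,u)$. Taking limits proves the inclusion $\subset$ in (3).

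   Conversely, let $x$ be the unique maximizer of a linear form $f^T(\cdot)$ on $X(p)$, and let $u$ be the unique minimizer of a linear form $e^T(\cdot)$ on $U(p)$. Choose points of differentiability $p_k$ with $k(p_k-p)\to(0,e,f)$. Along a subsequence, their optimal pairs converge to some $(\bar x,\bar u)\in X(p)\times U(p)$. By (4),
   $$e^T\bar u+f^Tx\le e^Tu+f^T\bar x .$$
   This forces $(\bar x,\bar u)=(x,u)$, so $G(x,u)\in\partial z(p)$. A compact convex set is the closed convex hull of its exposed points, and $G$ is affine in each argument. This proves (3).

3. By the theorem of Minty (1962), the graph of the superdifferential of $\varphi$ is a bi-Lipschitz image of $\mathbb R^{m+n}$. The set $\Gamma$ is the image, under a polynomial diffeomorphism, of the product of this graph with $\mathbb R^{m\times n}$. Bounded subsets of $\Gamma$ thus have finite $\mathcal H^d$ measure.

   Apply Proposition 3.2, with $j=d-1$, to the projection $(p,x,u)\mapsto p$. It follows that $\mathcal H^1(X(p)\times U(p))$ is finite for $\mathcal H^{d-1}$-almost every $p$. For such $p$, one of the two convex sets is a singleton, and the convex hull in (3) adds nothing. This proves (H). □

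## 5. Characterization of optimal value functions

We begin with an example showing that the converse cannot be local. Take $m=n=1$ and

$$z(a,b,c)=\frac{b^2+c^2-2abc}{2(1-a^2)},\qquad |a|<1.$$

Its gradient is $G(x,u)$, with $x=(c-ab)/(1-a^2)$ and $u=(b-ac)/(1-a^2)$. But $z$ is strictly convex in $(b,c)$, so it is not the restriction of a function of any of the four types. The obstruction to extending it appears only at $a=\pm1$.

In Propositions 5.1 to 5.4, $z:\mathbb R^d\to\mathbb R$ is locally Lipschitz and satisfies (H). Fix $(A,b,c)$ and nonzero vectors $e\in\mathbb R^m$ and $f\in\mathbb R^n$. They define a *slice*

$$g(t,\beta,\gamma)=z(A-t\,e\times f,\ b+\beta e,\ c+\gamma f).$$

We call $t$ the time, $g(t,\cdot,\gamma)$ a $\beta$-section, and $g(t,\beta,\cdot)$ a $\gamma$-section. For $P=(\xi,q)\in\mathbb R^2$, put

$$w_P(t,\gamma)=g(t,\xi-qt,\gamma)-q\gamma .$$

These functions satisfy

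$$w_{P+\epsilon(t,1)}(t,\gamma)=w_P(t,\gamma)-\epsilon\gamma .\tag{6}$$

We associate the section $g(t,\beta,\cdot)$ with the line $\ell(t,\beta)=\{(\beta+qt,q):q\in\mathbb R\}$. For $P$ on this line, $w_P(t,\gamma)=g(t,\beta,\gamma)-q\gamma$. Every non-horizontal line of the $(\xi,q)$-plane arises in this way.

**Proposition 5.1.** *For every bounded set of triples $(P,t_0,\gamma_0)$, there is $L\ge1$ with the following property. For each triple there is an $L$-Lipschitz function $\gamma(t)$, defined for $|t-t_0|\le1/L$, such that $\gamma(t_0)=\gamma_0$ and $w_P(t,\gamma(t))$ is constant.*

We call such a function a *level curve*.

**Proof.** Write

$$w(t,\gamma)=w_P(t,\gamma)=z(p'+th_1+\gamma h_2)-q\gamma,$$

where $p'=(A,b+\xi e,c)$, $h_1=(-e\times f,-qe,0)$ and $h_2=(0,0,f)$. We have

$$\langle G(x,u),h_1\rangle=(e^Tu)(f^Tx-q),\qquad \langle G(x,u),h_2\rangle-q=f^Tx-q .$$

Let $L\ge1$ bound $|e^Tu|$ over the generalized gradients of $z$ in a large ball, whose interior contains all data corresponding to $|t-t_0|\le1$ and $|\gamma-\gamma_0|\le1$. At the points of this region that do not correspond to $N$, Proposition 3.1 gives

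$$|\omega_1|\le L|\omega_2|\quad\text{for all }(\omega_1,\omega_2)\in\partial w(t,\gamma).\tag{7}$$

By Proposition 3.2 with $j=d-2$, almost every translate of the plane spanned by $h_1,h_2$ meets $N$ in an $\mathcal H^1$-null set. By the Arzelà–Ascoli theorem, the conclusion passes to limits in $p'$. We may therefore assume that (7) holds outside a set $N'$ with $\mathcal H^1(N')=0$.

Consider the Lipschitz function

$$\phi(\tau)=\max\{w(t_0+\tau,\gamma):|\gamma-\gamma_0|\le L\tau\},\qquad 0\le\tau\le1/L .$$

Suppose that $\phi'(\tau)<0$ at an interior point $\tau$. Let $\gamma$ be a maximizer, and choose $\sigma=\pm1$ with $\sigma(\gamma-\gamma_0)\ge0$. A small step in a direction $(\delta_1,\delta_2)$ with $\sigma\delta_2\le L\delta_1$ preserves the constraint $|\gamma-\gamma_0|\le L\tau$. For all these directions, Proposition 3.1 gives

$$\min_{\omega\in\partial w(t_0+\tau,\gamma)}\langle\omega,\delta\rangle\le\phi'(\tau)\,\delta_1 .$$

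By separation, $\partial w(t_0+\tau,\gamma)$ meets the ray $(\phi'(\tau),0)+\mathbb R_+(-L,\sigma)$. No point of this ray satisfies (7), so $(t_0+\tau,\gamma)\in N'$.

Thus $\phi$ maps the set $\{\phi'<0\}$ into the null set $w(N')$. By the area formula, $\{\phi'<0\}$ is null. Hence $\phi(\tau)\ge w(t_0,\gamma_0)$. The same argument applies to $-w$. By the intermediate value theorem, there is $\gamma$ with $|\gamma-\gamma_0|\le L\tau$ and $w(t_0+\tau,\gamma)=w(t_0,\gamma_0)$.

Repeat this step with step lengths tending to zero. A limit of the resulting polygonal curves is a level curve for $t\ge t_0$. Since (7) is unchanged by reversing time, the case $t\le t_0$ is identical. □

**Definition 5.1.** A compact interval $I$ is an *upper window* for $(P,t)$ if

$$M_{t,I}(P)=\max_{\gamma\in I}w_P(t,\gamma)$$

is strictly larger than the values of $w_P(t,\cdot)$ at both endpoints. The germ of $M_{t,I}$ at $P$ is then called a *peak* at $P$. *Lower windows* and *valleys* are defined in the same way with minima.

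Let $I$ be an upper window for $(P,t)$. For all $(P',t',I')$ close to $(P,t,I)$, the interval $I'$ is an upper window for $(P',t')$, and

$$M_{t',I'}(P')=M_{t,I}(P').\tag{8}$$

Indeed, the maximizers stay uniformly away from the endpoints. A level curve through a maximizer at one of the two times therefore reaches the other time inside the window. This gives both inequalities in (8).

**Proposition 5.2.** *Let $M$ be a peak at $P$.*

*(a) For every $t\in\mathbb R$, some upper window for $(P,t)$ gives the peak $M$.*

*(b) $M$ is convex near $P$.*

*(c) If $M$ is differentiable at $P$ with gradient $(r,-\eta)$, then the only maximizer in a window as in (a) is $\eta-rt$. In particular, $w_P(t,\eta-rt)=M(P)$ for all $t$.*

*The same statements hold for valleys, with minimizers and concavity.*

**Proof.** Let $\gamma$ be a maximizer in a window that gives $M$ at time $t$. By (6), for small $|\epsilon|$,

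$$M(P+\epsilon(t,1))\ge M(P)-\epsilon\gamma .\tag{9}$$

If $\Lambda$ is a Lipschitz constant of $M$ near $P$, it follows that $|\gamma|\le\Lambda(1+|t|)$.

Fix a large $T$ and put $R=\Lambda(1+T)+1$. A window giving $M$ at a time $t\in[-T,T]$ can be replaced by its intersection with $[-R,R]$, since all maximizers remain interior. Draw level curves through the two endpoints of this new window and through one maximizer. They exist for a time $1/L$ in both directions, where $L$ does not depend on $t\in[-T,T]$.

The middle curve has a higher level than the other two, so it cannot meet them. The outer curves therefore bound upper windows, and by (8) all these windows give the same peak. Finitely many such steps cover $[-T,T]$. This proves (a).

Apply (a) at every point $P'$ near $P$. By (6), for each $t$ the function $\epsilon\mapsto M(P'+\epsilon(t,1))$ is, near $0$, a maximum of affine functions. Hence $M$ is convex on the non-horizontal segments of a small disc around $P$. By continuity it is convex on the disc. This proves (b).

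Finally, (c) follows by differentiating (9) at $\epsilon=0$. □

Suppose that $g$ is affine in $\gamma$ with a constant slope $q$. Then $w_{(\xi,q)}$ does not depend on $\gamma$, and by Proposition 5.1 it does not depend on $t$ either. Hence, for some function $\psi$,

$$g(t,\beta,\gamma)=q\gamma+\psi(\beta+qt).\tag{10}$$

**Proposition 5.3.** *Suppose that all $\gamma$-sections are convex. Then either $g$ has the form (10), or no $\gamma$-section is affine and all $\beta$-sections are concave. In both cases, $\inf_\gamma w_P(t,\gamma)$ is independent of $t$ for every $P$.*

**Proof.** Let $D$ be the open set of points at which there is a valley. Let $Q(t,\beta)$ be the interval of all subgradients of $g(t,\beta,\cdot)$. By Proposition 5.2(a),

$$(\beta+qt,q)\in D\iff q\in\operatorname{int}Q(t,\beta).$$

On $D$, the valley is $\mu(P)=\min_{\gamma\in\mathbb R} w_P(t,\gamma)$, whatever the time $t$. The open set $D$ meets each non-horizontal line in an interval, so it is convex. By Proposition 5.2(b), $\mu$ is concave on $D$.

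We claim that if $P=(\xi,q)\notin\overline D$ and $w_P(t,\cdot)$ is constant for one $t$, then it is constant for every $t$. The set of such times is closed. It is also open. Indeed, two level curves show that at any nearby time $t'$, the function $w_P(t',\cdot)$ takes the same value at two distinct points. Thus $q\in Q(t',\xi-qt')$. Since $P\notin\overline D$, this interval has empty interior, so it equals $\{q\}$. The claim follows.

Suppose first that $D$ is empty. Then all $\gamma$-sections are affine. Two different slopes $q\ne q'$ would give two points $P,P'$ to which the claim applies. The section associated with the line through $P$ and $P'$ would then have both slopes. So the slope is constant and (10) holds. The infimum of $w_P(t,\cdot)$ is $\psi(\xi)$ if the second coordinate of $P$ is this slope, and $-\infty$ otherwise.

Suppose now that $D$ is nonempty. If some line $\ell(t,\beta)$ missed $D$, a parallel line would miss $\overline D$. The section associated with that parallel line would be affine, so the line would contain a point $P$ to which the claim applies. Join $P$ to a point of $D$ by a non-horizontal line. Its section is affine by the claim, although the line meets $D$. This is a contradiction.

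Hence no $\gamma$-section is affine. Also, only horizontal lines can miss the open convex set $D$, so $D=\mathbb R\times Q$ for an open interval $Q$. By biconjugation,

$$g(t,\beta,\gamma)=\sup_{q\in Q}\{\mu(\beta+qt,q)+q\gamma\}.$$

The expression in braces is jointly concave in $(\beta,q)$, so $g$ is concave in $\beta$.

Finally, $\inf_\gamma w_P(t,\gamma)$ equals $\mu(P)$ on $D$ and $-\infty$ outside $\overline D$. Along $\ell(t,\beta)$ it is concave and upper semicontinuous. At a boundary point $P$ of $D$, it is therefore the limit of $\mu$ along that line. This limit is the value at $P$ of the closure of $\mu$ (Rockafellar, 1970, Theorem 7.5), which does not depend on $t$. □

The next proposition is the main step.

**Proposition 5.4.** *If one $\gamma$-section is neither convex nor concave, then $g$ is affine in $\beta$ with a constant slope.*

**Proof.**

1. *Two parallel lines.* On a suitable finite subdivision, the successive chord slopes of the section do not form a monotone sequence. So there are three of them, in order, with the middle one strictly below both others or strictly above both. Choose $q$ strictly separating the middle slope from the other two.

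   For the corresponding $P$ and $t$, there are points $\gamma_1<\gamma_2<\gamma_3<\gamma_4$ on which $w_P(t,\cdot)$ alternately rises and falls strictly. One of $[\gamma_1,\gamma_3]$ and $[\gamma_2,\gamma_4]$ is an upper window, and the other is a lower window. The value of the peak exceeds that of the valley.

   Move $P$ slightly to a point $P_0=(\xi_0,q_0)$ where both are differentiable. Write $w_0=w_{P_0}$, and let $\lambda>\lambda'$ be the two values. By Proposition 5.2(c), $w_0$ equals $\lambda$ on a whole line $\gamma=\eta-rt$ and $\lambda'$ on another whole line. These lines cannot meet, so the second is $\gamma=\eta'-rt$ with $\eta'\ne\eta$. Replacing $f$ by $-f$ if necessary, we assume $\eta<\eta'$.

   Put $J(t)=[\eta-rt,\eta'-rt]$ and $C=\max_{J(0)}w_0(0,\cdot)$. Then
   $$w_0(t,\gamma)\le C\quad\text{for all }t\text{ and all }\gamma\in J(t).$$
   Indeed, a level curve of level greater than $C$ could cross neither line. It could therefore be continued to time $0$ between them, contradicting the definition of $C$.

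2. *A peak on a whole strip.* Let $\epsilon_0=(\lambda-\lambda')/(\eta'-\eta)$ and $S=\mathbb R\times(q_0-\epsilon_0,q_0)$. Each $P\in S$ can be written uniquely as $P_0-\epsilon(t,1)$, with $0<\epsilon<\epsilon_0$. Define
   $$F(P)=\max_{\gamma\in J(t)}w_P(t,\gamma)=\max_{\gamma\in J(t)}\{w_0(t,\gamma)+\epsilon\gamma\}.$$

   We show that $F$ agrees with a peak near each $P\in S$. Take a window for $(P_0,t)$ that gives the peak of step 1, and let $a$ be its left endpoint. Let $P'=P_0-\epsilon'(t',1)$ be close to $P$. By (8), $w_0(t',\cdot)\le\lambda$ on $[a,\eta-rt']$.

   Hence $w_{P'}(t',\cdot)$ is strictly smaller on $[a,\eta-rt')$ than at $\eta-rt'$. It is also strictly smaller at $\eta'-rt'$, because $\epsilon'<\epsilon_0$. So $I'=[a,\eta'-rt']$ is an upper window for $(P',t')$, and $F(P')=M_{t',I'}(P')$. By (8), this equals $M_{t,I}(P')$, where $I=[a,\eta'-rt]$.

   By Proposition 5.2(b), $F$ is convex on $S$. Since $\xi-\xi_0=-\epsilon t$, we also have
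   $$F(\xi,q)\le C+\epsilon(\eta'-rt)=C+\epsilon\eta'+r(\xi-\xi_0).$$
   A convex function on $\mathbb R$ that is bounded above is constant. Therefore $F(\xi,q)=r\xi+k(q)$, with $k$ convex.

3. *All $\beta$-sections are affine.* Choose $q_1$ at which $k$ is differentiable, and put $\eta_1=-k'(q_1)$. Proposition 5.2(c) gives
   $$g(t,\xi-q_1t,\eta_1-rt)-q_1(\eta_1-rt)=r\xi+k(q_1)\quad\text{for all }t,\xi .$$
   So $g(t,\cdot,\eta_1-rt)$ is affine for every $t$.

   Now exchange the roles of $\beta$ and $\gamma$, and consider the functions $g(t,\beta,\zeta-r't)-r'\beta$. If $r'\ne r$, such a function is affine in $\beta$ at the time when $\zeta-r't=\eta_1-rt$. By Proposition 5.2(a), it has no upper or lower window at any time.

   A nonaffine $\beta$-section departs from one of its chords. It would therefore give a window for all $r'$ near the slope of that chord. Hence all $\beta$-sections are affine. Proposition 5.3, with the roles exchanged, shows that their slope is constant. □

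We can now state the characterization.

**Theorem 5.1.** *Let $z:\mathbb R^d\to\mathbb R$ be locally Lipschitz. Then $z$ satisfies (H) if and only if it is of type I, II, III or IV. If $z$ is also semialgebraic, these conditions are equivalent to the product form (3). For type I, one can take*

$$\varphi(x,s)=\inf_c\{z(0,s,c)-c^Tx\}.\tag{11}$$

**Proof.** By Proposition 4.1, each type implies (H) and (3). Assume (H) in steps 1 to 4.

1. We show that every slice is in one of the following cases:

   - (a) $g=r\beta+\psi(\gamma+rt)$ for a constant $r$;
   - (b) $g=q\gamma+\psi(\beta+qt)$ for a constant $q$;
   - (c) all $\gamma$-sections are convex, all $\beta$-sections are concave, and no section is affine;
   - (d) the same as (c), with convex and concave exchanged.

   Suppose that (a) and (b) fail. By Proposition 5.4 and the symmetric form of (10), every $\gamma$-section is convex or concave.

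   If nonaffine sections of both kinds occurred, there would be a valley at a point $P$ and a peak at a point $P'$. After a small displacement, the line through $P$ and $P'$ is not horizontal. By Proposition 5.2(a), its section would be neither concave nor convex.

   Thus, up to symmetry, all $\gamma$-sections are convex. By Proposition 5.3, none of them is affine and all $\beta$-sections are concave. By the symmetric form of that proposition, no $\beta$-section is affine. This is case (c).

   Two consequences can be read from the list. First, a slice with one affine $\beta$-section is in case (a). Second, all $\beta$-sections of a slice have the same *shape*: affine, nonaffine convex, nonaffine concave, or none of these. The same holds for $\gamma$-sections.

2. Suppose that $z(A,\cdot,c)$ is affine for some $A$ and $c$, with gradient $u_0$. Every slice through a point $(A,b,c)$ is then in case (a), with $r=e^Tu_0$. Taking $t=0$ shows that $z(A,\cdot,c')$ is affine with gradient $u_0$ for every $c'$. Applying (a) again gives, for all $b,c',e,f$,
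   $$z(A-e\times f,\,b,\,c')=z\big(A,\,b,\,c'+(e^Tu_0)f\big).$$
   So $A-e\times f$ has the same property as $A$, with the same $u_0$. Every matrix $H$ is a sum of rank-one matrices, and iteration gives $z(A-H,b,c')=z(A,b,c'+H^Tu_0)$. Thus $z$ is of type III.

   Symmetrically, if $z(A,b,\cdot)$ is affine for some $A$ and $b$, then $z$ is of type IV.

3. Suppose that neither situation occurs, and fix $A$. A line in the $b$-space and a line in the $c$-space together determine a slice. By step 1, the shape of $z$ on a $b$-line does not depend on $c$, and its shape on a $c$-line does not depend on $b$.

   There is a line of each kind on which $z$ is not affine. Their slice is in case (c) or (d), say (c). Pair this nonaffine concave $b$-line with an arbitrary $c$-line. The resulting slice is in case (b) or (c), so $z$ is convex on the $c$-line. In the same way, $z$ is concave on every $b$-line.

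   Hence, for each $A$, the function $z(A,\cdot,\cdot)$ is either concave–convex or convex–concave, and it is not both. These two properties define closed sets of matrices. By connectedness, one of them holds for all $A$. By symmetry, we assume that $z$ is concave in $b$ and convex in $c$.

4. Define
   $$\varphi_A(x,s)=\inf_c\{z(A,s+Ax,c)-c^Tx\}.$$
   Consider a slice through $(A,s+Ax,c)$, and put $P=(0,f^Tx)$ and $A_t=A-t\,e\times f$. Then
   $$w_P(t,\gamma)-c^Tx=z(A_t,\ s+A_tx,\ c+\gamma f)-(c+\gamma f)^Tx .$$
   By Proposition 5.3, the infimum over $\gamma$ does not depend on $t$. Taking also the infimum over $c$ gives $\varphi_{A-e\times f}=\varphi_A$.

   Therefore $\varphi_A$ does not depend on $A$ and equals the function $\varphi$ of (11). As an infimum of continuous concave functions, $\varphi$ is concave and upper semicontinuous. By construction, $-\varphi(x,b-Ax)$ is the conjugate of the finite convex function $z(A,b,\cdot)$. Hence
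   $$z(A,b,c)=\max_x\{c^Tx+\varphi(x,b-Ax)\},$$
   and $z$ is of type I. For any function of type I, formula (11) follows from biconjugation at $A=0$.

5. Finally, let $z$ be semialgebraic and have the product form. Let $N$ be the union of the manifolds of dimension at most $d-2$ in Proposition 3.3, so that $\mathcal H^{d-1}(N)=0$. For $p\notin N$, the set $\partial z(p)$ lies in a line. Its projection on the last two components contains $U(p)\times X(p)$, so one of these two sets is a singleton. Since $G$ is affine in each argument, every element of $\partial z(p)$ is of the form $G(x,u)$. Thus (H) holds. □

In particular, a $C^1$ function on $\mathbb R^d$ satisfies the equations

$$\frac{\partial z}{\partial a_{ij}}=-\frac{\partial z}{\partial b_i}\,\frac{\partial z}{\partial c_j}\quad\text{for all }i,j$$

if and only if it is of one of the four types.

The opening example showed that the assumption of a global domain cannot simply be removed. Two further examples, with $m=n=1$, concern the other assumptions.

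*The exceptional set.* The function $z=\max\{0,\,b+c-a\}$ has gradient $G(0,0)$ or $G(1,1)$ outside a plane. On that plane, $\partial z$ contains $(-\frac12,\frac12,\frac12)$, which is not of the form (2). So (H) fails, and $z$ is of none of the four types. Freund's formula almost everywhere is therefore not enough, even for a piecewise linear function. The information that the formula of De Wolf and Smeers gives at the breakpoints is needed.

*Semialgebraicity.* Given finitely many $C^1$ functions, there is a locally Lipschitz function whose generalized gradient is everywhere the convex hull of their gradients (Borwein, Moors and Wang, 1997). Apply this to the four linear functions with gradients $G(x,u)$, where $x,u\in\{0,1\}$. The resulting function has the product form but violates (H).

To illustrate the theorem, change some signs in the opening example:

$$z(a,b,c)=\frac{c^2-b^2+2abc}{2(1+a^2)} .$$

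This function satisfies $z_a=-z_bz_c$ on all of $\mathbb R^3$. Formula (11) gives $\varphi(x,s)=-(x^2+s^2)/2$, and indeed

$$z(a,b,c)=\max\{cx-\tfrac12x^2-\tfrac12s^2 : ax+s=b\}.$$

## 6. Applications

We now consider functions of the matrix alone, as De Wolf and Smeers do. Let $m,n\ge2$, and fix nonzero vectors $b\in\mathbb R^m$ and $c\in\mathbb R^n$. Both applications rest on the same reduction.

Let $v:\mathbb R^{m\times n}\to\mathbb R$ be locally Lipschitz and semialgebraic, and suppose that for every $A$

$$\partial v(A)=\operatorname{conv}\{u\times x:u\in U(A),\ x\in X(A)\},\tag{12}$$

where $b^Tu=1$ on $U(A)$ and $c^Tx=1$ on $X(A)$. After linear changes of coordinates, $b$ and $c$ are the first unit vectors. Write

$$A=\begin{pmatrix}\alpha&\hat c^T\\ \hat b&-\hat A\end{pmatrix},\qquad u=(1,\hat u),\qquad x=(1,\hat x).$$

Then $v(A)=\alpha+\hat z(\hat A,\hat b,\hat c)$, and $\hat z$ has the product form. Theorem 5.1 applies to $\hat z$.

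In type III, $v$ depends only on $A^Tu_0$ for a fixed $u_0$. In type IV, it depends only on $Ax_0$ for a fixed $x_0$. In types I and II, put $\Phi(x,y)=y_1+\varphi(\hat x,\hat y)$ for $y=(y_1,\hat y)$. Then $\Phi(x,y+tb)=\Phi(x,y)+t$, and

$$v(A)=\max_{c^Tx=1}\Phi(x,Ax)\quad\text{or}\quad v(A)=\min_{c^Tx=1}\Phi(x,Ax),\tag{13}$$

with $\Phi$ concave in the first case and convex in the second.

The first application combines the formula of De Wolf and Smeers with the equality of the primal and dual objective values.

**Theorem 6.1.** *Let $\Omega\subset\mathbb R^{m\times n}$ be an open set that meets every line of direction $b\times c$ in a nonempty interval. Let $z:\Omega\to(0,\infty)$ be locally Lipschitz and semialgebraic. Suppose that, for every $A\in\Omega$,*

$$\partial z(A)=\operatorname{conv}\{-u\times x:u\in U(A),\ x\in X(A)\},$$

*where $b^Tu=c^Tx=z(A)$ for all these $u$ and $x$. Then either $z$ depends only on $A^Tu_0$ or only on $Ax_0$ for a fixed vector, or there is a convex cone $K\subset\mathbb R^n\times\mathbb R^m$ such that*

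$$z(A)=\operatorname{opt}\{c^Tx:Ax+s=b,\ (x,s)\in K\}\quad\text{for all }A\in\Omega,$$

*where opt is either always max or always min.*

**Proof.** The function $v=1/z$ satisfies (12) on $\Omega$, with the vectors $u/z$ and $x/z$. Its derivative in the direction $b\times c$ is therefore $1$. The rule $v(A+t\,b\times c)=v(A)+t$ extends it unambiguously to all matrices. The extension is semialgebraic, locally Lipschitz, and satisfies (12). Types III and IV give the first alternative.

In type II, define the convex cone

$$K=\{\zeta\,(x,-y):\ \zeta>0,\ c^Tx=1,\ \Phi(x,y)\le0\}.$$

Let $c^Tx=1$ and $\zeta>0$. The point $\zeta x$ is feasible if and only if $\Phi(x,Ax-b/\zeta)\le0$, that is, $\Phi(x,Ax)\le1/\zeta$. By (13), the largest feasible objective value is $1/v(A)=z(A)$.

In type I, use the inequality $\Phi\ge0$ in the definition of $K$. The smallest feasible objective value is then $z(A)$. □

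The hypotheses hold, for instance, for $\max\{c^Tx:Ax\le b,\ x\ge0\}$ with $b>0$ and $c>0$, on the set where this value is finite. Its reciprocal is the value of the matrix game with entries $a_{ij}/(b_ic_j)$.

This brings us to the second application. Let $\Delta_k$ be the simplex of probability vectors in $\mathbb R^k$. Let $E_{ij}$ be the matrix whose only nonzero entry is a $1$ in position $(i,j)$.

**Theorem 6.2.** *Let $v:\mathbb R^{m\times n}\to\mathbb R$ be locally Lipschitz and semialgebraic, with $m,n\ge2$. Then $v$ is one of the two functions*

$$\max_{x\in\Delta_n}\min_{u\in\Delta_m}u^TAx,\qquad \min_{x\in\Delta_n}\max_{u\in\Delta_m}u^TAx$$

*if and only if the following conditions hold:*

*(i) for every $A$, formula (12) holds with some $U(A)\subset\Delta_m$ and $X(A)\subset\Delta_n$;*

*(ii) $v(0)=0$, and $\partial v(0)$ contains every $E_{ij}$.*

**Proof.** Take for $b$ and $c$ the vectors of ones. The two functions are exchanged by replacing $v(A)$ with $-v(-A)$, and this operation preserves (i) and (ii).

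The first function has the form (13), with $\Phi(x,y)=\min_iy_i$ for $x\in\Delta_n$ and $\Phi=-\infty$ otherwise. It corresponds to type I, so Proposition 4.1 gives (12) with $X(A)\subset\Delta_n$. Since $v$ is nondecreasing in each entry, $u\times x\ge0$, and hence $U(A)\subset\Delta_m$. Each position $(i,j)$ is a strict saddle point of matrices arbitrarily close to $0$. Near such a matrix $v=a_{ij}$, which gives (ii).

Conversely, assume (i) and (ii). In type III, all elements of $\partial v(0)$ would have a common left factor. In type IV, they would have a common right factor. Both are excluded by (ii). By symmetry, we may assume type I.

By Proposition 4.1, the optimal solutions and the multipliers at $A$ are the images of $\partial v(A)$ under the maps $W\mapsto W^Tb$ and $W\mapsto Wc$. They lie in the simplices by (i), and they fill the simplices at $A=0$ by (ii).

Let $(x',u')$ be an optimal pair at $A$. Apply (4) to $\hat z$ between $0$ and $A$, and add $\alpha$ to each term. This gives

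$$u'^TAx\ \le\ v(A)\ \le\ u^TAx'\quad\text{for all }x\in\Delta_n,\ u\in\Delta_m .$$

Thus $v(A)$ is the value of the game in which the column player maximizes. □

Condition (i) says that the marginal weights of the payoffs are generated by independent and interchangeable mixed strategies. Condition (ii) says that no pair of actions is excluded in the null game. Neither condition mentions best replies or opposed interests. The opposition between the two players is a consequence.

## 7. Conclusions

Among locally Lipschitz semialgebraic functions that are finite for all data, the product form of the generalized gradient characterizes the optimal values of convex programs, together with two degenerate families. Without semialgebraicity, hypothesis (H) gives the same characterization. The examples show that the conclusion depends both on the global domain and on the behaviour at breakpoints.

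Theorem 5.1 does not cover functions that, like the value of problem (1), are finite on only part of the data space. Theorem 6.1 treats one class of such domains. We leave open the question of which boundary condition could replace global finiteness in general.
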